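\documentclass[onecolumn]{IEEEtran}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{cite}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\st}{\mathord{*}}

\title{From Compressing Templates to Entropy Minimizing Subsequences for Any Number of Deletions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
When a uniformly random binary string of known length $n$ is sent through an i.i.d.\ deletion channel, an output of length $m<n$ determines a posterior distribution on the input. Atashpendar et al.\ showed that, for $n-m\in\{1,2\}$, the two constant outputs are the only ones that minimize the entropy of this posterior. The existing proofs for two deletions classify supersequences by their runs and compute the weight of each class. We give a short, self-contained proof that needs no such classification. It consists of one convexity inequality, applied at each position of the input in turn. The argument does not depend on the number of deletions, so it proves the minimal entropy conjecture for all $1\le m<n$, including the case of equality. It applies equally to the R\'enyi entropy of every finite positive order.
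\end{abstract}

\section{Introduction}

The problem considered here comes from quantum key distribution. To estimate their error rate, two parties disclose a sample of the bits of a fresh key. If the sampled positions are kept secret, as proposed in \cite{ryan2013}, then an eavesdropper sees a subsequence of the key without knowing where it lies. Atashpendar, Roscoe and Ryan \cite{arr2015} asked how much this reveals.

In mathematical terms, a uniformly random string $y\in\{0,1\}^n$ loses $n-m$ bits at random positions, and the remaining string $x$ is observed. The posterior probability of $y$ is proportional to the number $\omega_x(y)$ of occurrences of $x$ as a subsequence of $y$. Let $H_n(x)$ be the Shannon entropy of this posterior. It was conjectured in \cite{arr2015} that, for given $n$ and $m$, the entropy is least when $x$ is constant and greatest when $x$ alternates. The main theorem of Atashpendar, Beunardeau, Connolly, G\'eraud, Mestel, Roscoe and Ryan \cite{source} confirms the first of these claims for $m=n-1$ and $m=n-2$, with the constant strings as the only minimizers.

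\subsection{Results and Contributions}

We prove that for all $1\le m<n$ and all $x\in\{0,1\}^m$,
\[
H_n(x)\ \ge\ H_n(0^m),\qquad\text{with equality if and only if } x\in\{0^m,1^m\}.
\]
The same holds for the R\'enyi entropy of any order $0<\alpha<\infty$. This contains the single and double deletion theorems of \cite{source}, as well as its R\'enyi entropy theorem for single deletions. The case of arbitrary $n-m$ is posed there as an open problem, and we know of no earlier solution.

The idea is to list the $\binom nm$ ways of placing $x$ among $n$ positions, one per row, and then to turn the ones into zeros a column at a time. No step raises the entropy, a suitable first step lowers it if $x$ is not constant, and the final list is that of $0^m$. The intermediate lists need not come from any string. This freedom is what lets us compare weights without computing them.

\subsection{Structure}

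Section~\ref{sec:related} reviews earlier proofs and the origins of the method. Section~\ref{sec:framework} fixes the definitions, and Section~\ref{sec:min} contains the whole proof. Section~\ref{sec:conclusion} notes what is left open.

\section{Related Work}\label{sec:related}

The proof in \cite{source} repeatedly merges the first two runs of $x$ and argues that each merge lowers the entropy. For one deletion this is brief. For two, it involves a classification of all supersequences and their weights, followed by an analysis of the partial derivatives of the entropy difference. Singhvi, Sabary, Bar-Lev and Yaakobi \cite{singhvi} amend that classification, in particular for runs of length one, by keeping track of alternating segments. They prove the double deletion theorem again and determine the minimum value. They also find both extrema for one deletion over any alphabet. Their minimization result for arbitrarily many errors concerns the input of the \emph{insertion} channel, which is a distribution on subsequences and a different problem from ours. More recently, Ma and Zhang \cite{mazhang} derived a run-length formula for two deletions from a recurrence on the first symbol, and used it to prove the maximization conjecture in that case.

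In another regime, Atashpendar, Mestel, Roscoe and Ryan \cite{hidden} prove the minimization conjecture for fixed $m$ and sufficiently large $n$, using the moment asymptotics of Flajolet, Szpankowski and Vall\'ee \cite{fsv}. Their comparison of variances rests on the fact that overlapping placements of a constant string never disagree. Our proof can be seen as using this fact for all convex functions at once.

The tools used below are classical. Pushing a family to one side of the cube, one coordinate at a time, is the compression or shifting method of extremal set theory \cite{frankl}. Inequality \eqref{eq:transfer} is the elementary transfer inequality behind majorization \cite{hlp}. The principle that sets overlap most when they are aligned also appears in a theorem of Rogers (see \cite[Ch.~V]{hr}): a finite union of residue classes with prescribed moduli has least density when all the classes contain zero. The plan of reaching the constant string by entropy decreasing steps is that of \cite{source}. Our contribution is to carry out these steps by compression on the list of placements of $x$.

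\section{Framework}\label{sec:framework}

\paragraph{Notation} Throughout, $1\le m<n$ and $x\in\{0,1\}^m$. Sums over $y$ range over $\{0,1\}^n$. The complement of a bit $z$ is $\bar z$. Logarithms are to base $2$, and $0\log 0=0$.

\paragraph{Templates and Weights} A \emph{template} is a word $\tau\in\{0,1,\st\}^n$. A string $y$ \emph{matches} $\tau$ at position $i$ if $\tau_i\in\{y_i,\st\}$, and it matches $\tau$ if it does so at every position. Two templates \emph{clash} at a position if one has $0$ there and the other has $1$. For a finite list $L$ of templates, the \emph{weight} $\omega_L(y)$ is the number of entries of $L$ that $y$ matches, counted with multiplicity.

\paragraph{Embeddings} Let $L_x$ be the list of the $\binom nm$ templates formed by writing $x$, in order, in $m$ of the $n$ positions and filling the others with stars. The number of embeddings of $x$ in $y$ is then $\omega_x(y)=\omega_{L_x}(y)$. Each of these templates is matched by $2^{n-m}$ strings, so the total weight
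\[
\mu=\sum_y\omega_x(y)=\binom nm 2^{n-m}
\]
is the same for all $x$ of length $m$.

\paragraph{Entropy} A channel that deletes bits independently with probability $d\in(0,1)$ turns $y$ into $x$ with probability $\omega_x(y)\,d^{n-m}(1-d)^m$. For a uniform input, the posterior probability of $y$ is therefore $\omega_x(y)/\mu$, and the entropy of the posterior is
\begin{equation}\label{eq:entropy}
H_n(x)=\log\mu-\frac1\mu\sum_y\omega_x(y)\log\omega_x(y).
\end{equation}

\section{Entropy Minimization}\label{sec:min}

Fix a strictly convex function $\varphi:[0,\infty)\to\mathbb R$ and put
\[
\Phi(L)=\sum_y\varphi\bigl(\omega_L(y)\bigr).
\]
By \eqref{eq:entropy}, minimizing $H_n(x)$ means maximizing $\Phi(L_x)$ for $\varphi(s)=s\log s$.

\subsection{Compressing Templates}

\begin{definition}
For $1\le t\le n$, the \emph{compression} $C_t$ acts on a list of templates by changing every $1$ in position $t$ to $0$.
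\end{definition}

\begin{example}
Take $x=01$ and $n=3$. Applying $C_2$ and then $C_3$ gives the following lists.
\begin{center}
\begin{tabular}{lcc}
\toprule
List & Templates & Nonzero weights\\
\midrule
$L_{01}$ & $\st01,\quad 0\st1,\quad 01\st$ & $2,2,1,1$\\
$C_2L_{01}$ & $\st01,\quad 0\st1,\quad 00\st$ & $3,1,1,1$\\
$C_3C_2L_{01}=L_{00}$ & $\st00,\quad 0\st0,\quad 00\st$ & $3,1,1,1$\\
\bottomrule
\end{tabular}
\end{center}
\end{example}

\begin{lemma}\label{lem:compression}
For every list $L$ and position $t$, we have $\Phi(L)\le\Phi(C_tL)$. The inequality is strict if two templates of $L$ clash at $t$ and nowhere else.
\end{lemma}

\begin{IEEEproof}
Split $\{0,1\}^n$ into pairs of strings that differ only at $t$, and fix one pair. Among the entries of $L$ that this pair matches at all positions other than $t$, let $a$, $b$ and $c$ count those whose symbol at $t$ is $\st$, $0$ and $1$, respectively. The two strings have weights $a+b$ and $a+c$ before compression, and $a+b+c$ and $a$ after it. Now
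\begin{equation}\label{eq:transfer}
\varphi(a+b)+\varphi(a+c)\ \le\ \varphi(a+b+c)+\varphi(a).
\end{equation}
This is an identity if $bc=0$. If $b,c>0$, it holds strictly, because the increment $\varphi(s+c)-\varphi(s)$ of a strictly convex function is larger at $s=a+b$ than at $s=a$. Summing \eqref{eq:transfer} over all pairs proves the first claim. If two templates clash only at $t$, then the bits outside $t$ can be chosen to match both, and the resulting pair has $b,c>0$.
\end{IEEEproof}

\subsection{Minimal Entropy For Any Number of Deletions}

\begin{theorem}\label{thm:convex}
Let $1\le m<n$ and let $\varphi:[0,\infty)\to\mathbb R$ be strictly convex. For every nonconstant $x\in\{0,1\}^m$,
\[
\Phi(L_x)\ <\ \Phi(L_{0^m})\ =\ \Phi(L_{1^m}).
\]
\end{theorem}

\begin{IEEEproof}
Write $x=u\,z\,\bar z\,v$, where $z$ is a bit and the strings $u,v$ may be empty. Since $n>m$, the list $L_x$ contains the templates
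\[
\begin{array}{cccccc}
u & \st & z & \bar z & v & \st^{\,n-m-1},\\
u & z & \bar z & \st & v & \st^{\,n-m-1},
\end{array}
\]
which clash at $t=|u|+2$ and nowhere else. Apply $C_t$, and then the other $n-1$ compressions in any order. By Lemma~\ref{lem:compression}, the first step strictly increases $\Phi$ and no later step decreases it. At the end every $1$ has become $0$ and no star has moved, so the list is $L_{0^m}$. This proves the inequality. The equality follows by complementing every bit of $y$.
\end{IEEEproof}

\begin{corollary}\label{cor:shannon}
For all $1\le m<n$ and $x\in\{0,1\}^m$, we have $H_n(x)\ge H_n(0^m)$, with equality if and only if $x\in\{0^m,1^m\}$.
\end{corollary}

\begin{IEEEproof}
Take $\varphi(s)=s\log s$ in Theorem~\ref{thm:convex} and use \eqref{eq:entropy}.
\end{IEEEproof}

\begin{remark}
The minimum is explicit. Put $k=n-m$. For $x=0^m$, each of the $\binom n{m+j}$ strings with $m+j$ zeros has weight $\binom{m+j}m$. Since $\binom n{m+j}\binom{m+j}m=\binom nm\binom kj$, equation \eqref{eq:entropy} becomes
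\[
H_n(0^m)=k+\log\binom nm-2^{-k}\sum_{j=0}^k\binom kj\log\binom{m+j}m .
\]
\end{remark}

Other choices of $\varphi$ give the corresponding statement for other entropies.

\begin{corollary}\label{cor:renyi}
Let $1\le m<n$ and $0<\alpha<\infty$, with $\alpha\ne1$. Over $x\in\{0,1\}^m$, the R\'enyi entropy
\[
H_{n,\alpha}(x)=\frac1{1-\alpha}\log\sum_y\Bigl(\frac{\omega_x(y)}{\mu}\Bigr)^{\alpha}
\]
is minimized by $0^m$ and $1^m$ and by no other string.
\end{corollary}

\begin{IEEEproof}
Apply Theorem~\ref{thm:convex} with $\varphi(s)=s^\alpha$ if $\alpha>1$, and with $\varphi(s)=-s^\alpha$ if $\alpha<1$. In both cases $H_{n,\alpha}(x)$ is a strictly decreasing function of $\Phi(L_x)$.
\end{IEEEproof}

\section{Concluding Remarks}\label{sec:conclusion}

For every key length and every sample size smaller than it, the constant samples are exactly those that leak the most Shannon information. The proof works because compression carries every list $L_x$ to the same list $L_{0^m}$. It gives no comparison between two nonconstant strings. In particular, it bypasses the run-merging lemmas of \cite{source} without reproving them, and it does not address the conjecture that alternating strings maximize $H_n$. That conjecture holds for one deletion \cite{singhvi} and for two \cite{mazhang}, and as far as we know it is open in general.

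\end{document}
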